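# The Nested Kelly Strategy: Asymptotically Minimax Growth in Large Gaussian Markets

Claude

*Autonomous unpublished manuscript*

An investor re-estimates the Kelly portfolio of $d$ stocks every period from a growing sample of i.i.d. Gaussian returns with unknown mean and covariance. For a fixed maximal Sharpe ratio and a horizon proportional to $d$, we find, to leading order as $d\to\infty$, the largest expected log-return that any strategy based on these returns can guarantee. An explicit strategy, the nested Kelly strategy, attains it without knowing the Sharpe ratio or the horizon. If the final sample size exceeds $d$ by a fixed factor, then in every such market this strategy beats every fractional Kelly strategy, with or without mean-zero exploration, by an amount of order $d$.

Keywords: Kelly criterion; fractional Kelly strategy; estimation risk; minimax growth; online learning.

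JEL Classification: G11, C44, C13

## 1. Introduction

The Kelly portfolio maximizes expected log-return when the market parameters are known, but it can perform poorly once they are replaced by estimates. The usual remedy is to hold a fraction of the estimated portfolio (MacLean *et al.* 2010), possibly a fraction chosen from the data (Rising and Wyner 2012, Han *et al.* 2019). Jiang *et al.* (2022) ask whether a learning algorithm can do better. They propose a reinforcement learning (RL) strategy that is updated every period, and report that it outperforms fractional Kelly strategies in one-stock simulations. They leave multiple stocks for future work. Their study raises two basic questions. How much growth can any learning algorithm guarantee over an investment horizon? Does some choice of fractions already achieve it?

In this paper, we answer both questions for large markets. There are $d$ stocks with i.i.d. Gaussian returns, and both the mean and the covariance are unknown. The maximal Sharpe ratio per period is a fixed $\rho>0$. The investor trades while her sample size grows from $t_0d$ to $t_1d$, and she may use any randomized function of past returns. We prove that the largest expected log-return she can guarantee is $Vd+O(d^{4/5}\log d)$, where

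$$V=\inf_h\int_{t_0}^{t_1}\frac1{2t}\int_0^{t\wedge1}\frac{(t-s)^2h'(s)^2}{1+h(s)+(t-s)h'(s)}\,ds\,dt$$

and $h$ increases from $h(0)=0$ to $h(1)=\rho^2$. For $t_1>1$, we reduce this variational problem to one ordinary differential equation.

The bound is attained by what we call the nested Kelly strategy. It adds stocks to the portfolio block by block, and sizes each addition by the test statistic of Gibbons *et al.* (1989). For $t_1>1$, its expected log-return exceeds that of every fractional Kelly strategy by order $d$, in every market with Sharpe ratio $\rho$. This holds even if the fractions are chosen with knowledge of the true parameters.

The guaranteed advantage comes from trading at many dates. At each single date there are markets in which the best fraction cannot be improved upon to leading order. These markets change with the sample size, whereas the true market stays the same.

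Earlier work on estimation risk mostly optimizes one decision within a given family of rules. Kan and Zhou (2007) find the best multiple of the plug-in portfolio. Kan and Wang (2024) combine estimated portfolios of benchmark assets and further assets, which is a two-block relative of our construction. Lassance *et al.* (2025) optimize the number of assets held, and Gillen (2016) and Shen *et al.* (2019) average over random subsets of assets. In linear regression, Dicker (2013) shows that scaled least squares is asymptotically optimal among equivariant rules. Sharp minimax results for regression are available with a known covariance (Dicker 2016) or an unrestricted signal (Mourtada 2022). Kardaras *et al.* (2022) study the growth lost to estimation in continuous time, where the covariance is observed. Our results differ from these in treating cumulative growth, an unknown covariance and all strategies together.

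Several of our tools are classical. The use of triangular structure to improve on fully equivariant procedures goes back to James and Stein (1961). Spherical priors are standard in minimax theory (Dicker 2016). Blockwise shrinkage comes from Efromovich and Pinsker (1984), and was applied to regression by Goldenshluger and Tsybakov (2001).

Section 2 states the problem. Section 3 bounds the growth of all strategies and solves the variational problem. Section 4 constructs the nested Kelly strategy and proves its optimality. Section 5 compares it with fractional Kelly strategies, and section 6 concludes. The longer proofs are in Appendix A.

## 2. Kelly Criterion Problem with Unknown Parameters

The market has a bond with interest rate $r$ and $d\ge2$ stocks with prices

$$dS^i_\tau/S^i_\tau=(r+\mu_i)\,d\tau+(\Sigma^{1/2}dW_\tau)_i,\qquad i=1,\dots,d,$$

where $W$ is a standard Brownian motion and $\Sigma$ is positive definite. We call the pair $(\mu,\Sigma)$ a *market*. The unit of time is one trading period. The excess return vectors $R_n$, with components $\int_{n-1}^n(dS^i_\tau/S^i_\tau-r\,d\tau)$, are independent $\mathcal N(\mu,\Sigma)$.

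A *strategy* is a sequence of measurable functions $w_n=w_n(R_1,\dots,R_n,\xi)\in\mathbb R^d$, where $\xi$ is an independent random seed. This includes any RL algorithm run on the sampled returns. It excludes intraperiod information, such as quadratic variations, from which $\Sigma$ could be read off.

The investor keeps the portions $w_n$ of her wealth in the stocks during $(n,n+1]$. Given $w_n=w$, her expected discounted log-return over that period is

$$g(w)=w^\top\mu-\tfrac12w^\top\Sigma w=\tfrac12\rho^2-\tfrac12(w-\Sigma^{-1}\mu)^\top\Sigma(w-\Sigma^{-1}\mu),\tag{1}$$

where $\rho^2=\mu^\top\Sigma^{-1}\mu$. For $0\le t_0<t_1$, her expected log-return over the horizon is

$$L_d(w;\mu,\Sigma)=\sum_{t_0d<n\le t_1d}\mathbb E[g(w_n)]\in[-\infty,\infty).$$

Let $\Theta_d(\rho)$ be the set of markets with $\mu^\top\Sigma^{-1}\mu=\rho^2$. We study the best guarantee

$$\mathcal L_d=\sup_w\ \inf_{(\mu,\Sigma)\in\Theta_d(\rho)}L_d(w;\mu,\Sigma).\tag{2}$$

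The supremum includes strategies tuned to $\rho$, $t_0$ and $t_1$. Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3. The Limit of Growth

### 3.1. *Motivation*

Fix an ordering of the stocks. Let $\rho_k$ be the maximal Sharpe ratio of the first $k$ stocks, so that $0=\rho_0\le\dots\le\rho_d=\rho$. At date $n>k$, let $\hat\mu_k$ and $\hat\Sigma_k$ be the maximum likelihood estimates of their mean and covariance, and put

$$\hat\rho_k^2=\hat\mu_k^\top\hat\Sigma_k^{-1}\hat\mu_k,\qquad \hat w_k=\frac{n-k-2}{n}\,\hat\Sigma_k^{-1}\hat\mu_k .$$

We pad $\hat w_k$ with zeros to a vector in $\mathbb R^d$, and set $\hat w_0=0$ and $\hat\rho_0=0$.

LEMMA 3.1 *If $0\le k\le l\le\min(d,n-5)$, then*

$$\mathbb E[\hat w_k^\top\mu]=\rho_k^2,\qquad \mathbb E[\hat w_k^\top\Sigma\hat w_l]=\frac{(n-2)(n-k-2)}{(n-k-1)(n-k-4)}\Big(\rho_k^2+\frac kn\Big).\tag{3}$$

*Proof.* See Appendix A.1. □

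The case $k=l$ is in Kan and Zhou (2007). Since the second moment does not depend on $l$, the increments of $k\mapsto\hat w_k$ are orthogonal. Each increment can therefore be given its own Kelly fraction.

Write $n=td$, $k=sd$ and $\rho_k^2=h(s)$. The second moment in (3) is then close to

$$q_t(s)=\frac{t\,h(s)+s}{t-s}.$$

An increment with expected return $dh$ and second moment $dq_t$ has best fraction $dh/dq_t$, and contributes $(dh)^2/(2\,dq_t)$ to growth.

This suggests the following definitions. Let $\mathcal H(\rho)$ be the set of nondecreasing Lipschitz functions on $[0,1]$ with $h(0)=0$ and $h(1)=\rho^2$. We call them *profiles*. For $t>0$, define

$$\gamma(t;h)=\frac12\int_0^{t\wedge1}\frac{h'^2}{q_t'}\,ds=\frac12\int_0^{t\wedge1}h'\cdot\frac{t-s}{t}\cdot\frac{(t-s)h'}{1+h+(t-s)h'}\,ds,\tag{4}$$

and let

$$V=V(\rho;t_0,t_1)=\inf_{h\in\mathcal H(\rho)}\int_{t_0}^{t_1}\gamma(t;h)\,dt.\tag{5}$$

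The function $\gamma(\cdot\,;h)$ is nondecreasing with values in $[0,\rho^2/2]$. Hence

$$\Big|\sum_{t_0d<n\le t_1d}\gamma(n/d;h)-d\int_{t_0}^{t_1}\gamma(t;h)\,dt\Big|\le C\rho^2.\tag{6}$$

### 3.2. *An Upper Bound for All Strategies*

For a positive integer $K\le d/2$, divide the stocks into $K$ consecutive blocks by setting

$$m=d/K,\qquad k_j=\lfloor jm\rfloor,\qquad m_j=k_j-k_{j-1}.\tag{7}$$

Then $\max(2,m/2)\le m_j\le2m$. The next theorem shows that $\gamma$ limits every strategy. Its essential feature is that one prior works at all dates.

THEOREM 3.2 *Let $\rho>0$, $h\in\mathcal H(\rho)$ and $\bar n\ge1$, and take blocks as in* (7). *There is a probability distribution $\pi$ on the markets satisfying $\rho_{k_j}^2=h(k_j/d)$ for all $j$ such that, for every strategy and every $1\le n\le\bar n$,*

$$\int\mathbb E[g(w_n)]\,d\pi\le\gamma(n/d;h)+C\rho^2\Big(\frac1m+\frac mn\Big).$$

*Proof.* See Appendix A.3. □

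The resulting bound on (2) does not rely on covariance matrices that degenerate as $d$ grows.

PROPOSITION 3.3 *Given $\rho>0$, $0\le t_0<t_1$ and $\varepsilon>0$, there is a constant $\Lambda$ with the following property. For all large $d$, every strategy has $L_d\le(V+\varepsilon)d$ in some market of $\Theta_d(\rho)$ whose covariance has all its eigenvalues in $[1/\Lambda,\Lambda]$.*

*Proof.* See Appendix A.4. □

### 3.3. *Solution of the Variational Problem*

If $t_1\le1$, then $V=0$, as is seen from profiles that vanish on $[0,1-\delta]$ with $\delta\downarrow0$. Suppose now that $t_1>1$. For $s\in[0,1]$ and $p\ge0$, write $u=(t-s)_+$ and define

$$\Phi(s,p)=\int_{t_0}^{t_1}\frac{p^2u^2}{1+pu}\,\frac{dt}t,\qquad I_i(s,p)=\int_{t_0}^{t_1}\frac{u^i}{(1+pu)^3}\,\frac{dt}t,\quad i=1,2.$$

THEOREM 3.4 *Let $\rho>0$ and $t_1>\max(1,t_0)$.*

*(a) The equation*

$$p'=p^2+2p\,\frac{I_1(s,p)}{I_2(s,p)}\tag{8}$$

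*has a positive solution on $[0,1]$ with $\int_0^1p(s)\,ds=\log(1+\rho^2)$.*

*(b) The unique minimizer in* (5) *is $h^*(s)=\exp\big(\int_0^sp\big)-1$.*

*(c) With $b(s)=\Phi_p(s,p(s))$, the value is $V=\frac12\big[(1+\rho^2)b(1)-b(0)\big]$.*

*(d) As $\rho\to0$, $\ V/\rho^4\to\big(2\int_0^1ds/I_2(s,0)\big)^{-1}$.*

*Proof.* See Appendix A.5. □

## 4. The Nested Kelly Strategy

### 4.1. *Construction*

Let $d\ge32$ and take the blocks (7) with $K=\lfloor d^{1/5}\rfloor$. Then $d^{4/5}\le m\le2d^{4/5}$ and $m\ge16$. Call block $j$ *active* at date $n$ if $k_j\le n-m$. For an active block, let

$$F_j=\frac{n-k_j}{m_j}\cdot\frac{\hat\rho_{k_j}^2-\hat\rho_{k_{j-1}}^2}{1+\hat\rho_{k_{j-1}}^2}.\tag{9}$$

This is the statistic of Gibbons *et al.* (1989) for testing whether block $j$ has zero alpha against the earlier stocks. The *nested Kelly strategy* is

$$w_n^{NK}=\sum_{j\text{ active}}\frac{n-k_j}{n}\Big(1-\frac1{F_j}\Big)_+\big(\hat w_{k_j}-\hat w_{k_{j-1}}\big).\tag{10}$$

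The first factor allows for the error in hedging the block with the other stocks. The second allows for the error in its alphas.

**Algorithm 1: Nested Kelly Strategy**

> **Input:** an ordering of the $d$ stocks.
>
> **Initialization:** form the blocks (7) with $K=\lfloor d^{1/5}\rfloor$.
>
> **At each date $n$:**
> 1. Update the sample mean and covariance.
> 2. For each active block, compute $\hat w_{k_j}$, $\hat\rho^2_{k_j}$ and $F_j$.
> 3. Hold the portfolio (10) until date $n+1$.

### 4.2. *Optimality*

THEOREM 4.1 *Let $d\ge32$. For any market, let $h$ be the piecewise linear profile with nodes $h(k_j/d)=\rho_{k_j}^2$. Then, for every $n\ge1$,*

$$\big|\mathbb E[g(w_n^{NK})]-\gamma(n/d;h)\big|\le C(1+\rho^2)\,d^{-1/5}\Big(1+\frac dn\Big).$$

*Proof.* See Appendix A.6. □

THEOREM 4.2 *Fix $\rho>0$ and $0\le t_0<t_1$. As $d\to\infty$,*

*(a) the best guarantee is $\mathcal L_d=Vd+O(d^{4/5}\log d)$;*

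*(b) the nested Kelly strategy attains it:*

$$\inf_{\Theta_d(\rho)}L_d(w^{NK};\mu,\Sigma)=Vd+O(d^{4/5}\log d).$$

*Proof.* Sum Theorem 4.1 over the dates and use (6). This gives $L_d(w^{NK};\mu,\Sigma)\ge Vd-O(d^{4/5}\log d)$, uniformly on $\Theta_d(\rho)$.

Conversely, apply Theorem 3.2 with $K=\lfloor d^{1/5}\rfloor$ and $\bar n\ge t_1d$. A worst case is at most an average, so for every $h\in\mathcal H(\rho)$,

$$\mathcal L_d\le d\int_{t_0}^{t_1}\gamma(t;h)\,dt+O(d^{4/5}\log d).$$

The error is uniform in $h$, and taking the infimum completes the proof. □

*Remark 1*

(a) The strategy does not involve $\rho$, $t_0$ or $t_1$, so it is asymptotically optimal for all of them at once. Theorems 3.2 and 4.1 hold date by date, so it remains optimal, with the same error, if the dates receive discount factors in $[0,1]$.

(b) The theorem also gives the minimax regret against the informed Kelly investor over all markets with Sharpe ratio *at most* $\rho$. It equals $[(t_1-t_0)\rho^2/2-V]d+O(d^{4/5}\log d)$. Indeed, $h(1)-2\gamma(t;h)$ is the integral of $h'$ over $s>t$ plus the integral of

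$$\frac st\,h'+\frac{t-s}{t}\cdot\frac{h'(1+h)}{1+h+(t-s)h'}$$

over $s<t$. Both increase when $h$ is scaled up, so smaller Sharpe ratios are no harder.

(c) The guarantee holds for every ordering of the stocks. Since $g$ is concave, it also holds for the average of (10) over any collection of orderings. Thus an ensemble over subsets of assets, in the spirit of Shen *et al.* (2019), is asymptotically minimax when the subsets are nested and weighted as in (10).

## 5. Comparison with Fractional Kelly Strategies

### 5.1. *Benchmark Strategies*

We consider two classes of benchmarks.

(1) A strategy is *fractional* if $w_n=f_n\hat\Sigma_d^{-1}\hat\mu_d+e_n$ for $n>d$, and $w_n=e_n$ for $n\le d$, when $\hat\Sigma_d$ is singular. The fraction $f_n$ is any function of the data, and the exploration term $e_n$ has mean zero given the data. This class contains the plug-in strategy, scalar shrinkage strategies, and Gaussian policies centered at any of them, with any temperature.

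(2) A strategy is *equivariant* if, for all data and every invertible matrix $G$, the portfolio $w_n(GR_1,\dots,GR_n,\xi)$ has the same law as $G^{-\top}w_n(R_1,\dots,R_n,\xi)$. Such a strategy takes the same exposures however the stocks are repackaged into funds.

Define

$$\gamma_F(t)=\frac{\rho^4(t-1)_+}{2(1+t\rho^2)},\qquad V_F=\int_{t_0}^{t_1}\gamma_F(t)\,dt.$$

By (3), $\gamma_F(t)$ is the limiting growth of the best deterministic fraction, which is the two-fund rule of Kan and Zhou (2007).

PROPOSITION 5.1 *In every market of $\Theta_d(\rho)$, every fractional or equivariant strategy satisfies*

$$\mathbb E[g(w_n)]\le\gamma_F(n/d)+\frac{\rho^2}{2d},\qquad n\ne d.$$

*Proof.* See Appendix A.7. □

This is a portfolio counterpart of the result of Dicker (2013). It holds market by market, so $f_n$ may even depend on the true parameters.

### 5.2. *Strict Domination*

THEOREM 5.2 *Let $\rho>0$ and $t_1>\max(1,t_0)$.*

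*(a) For all $h\in\mathcal H(\rho)$ and $t>0$, we have $\gamma(t;h)\ge\gamma_F(t)$. For $t>1$, equality holds exactly when $h$ equals*

$$h_t(s)=\frac{\rho^2(t-1)s}{t(1+\rho^2)-(1+t\rho^2)s}.$$

*(b) $V>V_F$.*

*(c) Uniformly over markets in $\Theta_d(\rho)$ and over fractional or equivariant strategies $w$,*

$$L_d(w^{NK};\mu,\Sigma)-L_d(w;\mu,\Sigma)\ge(V-V_F)\,d-O(d^{4/5}\log d).$$

*(d) If $t_0<1$, then $V(\rho;t_0,t_1)>V(\rho;1,t_1)$, although $V(\rho;t_0,1)=0$.*

*Proof.* Part (a) is trivial for $t\le1$. For $t>1$, the Cauchy–Schwarz inequality gives

$$2\gamma(t;h)\ge\rho^4/q_t(1)=2\gamma_F(t).$$

Equality holds exactly when $h=\rho^2q_t/q_t(1)$, and solving this equation gives $h_t$.

The slope $h_t'(0)=\rho^2(t-1)/[t(1+\rho^2)]$ is strictly increasing in $t$. The minimizer $h^*$ of Theorem 3.4 can therefore equal $h_t$ for at most one $t$, which proves (b).

Part (c) follows from Theorem 4.2 and Proposition 5.1, because the date $n=d$ contributes at most $\rho^2/2$.

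Finally, $h^*$ has a positive derivative, so $\gamma(t;h^*)>0$ for all $t>0$. Hence

$$V(\rho;t_0,t_1)>\int_1^{t_1}\gamma(t;h^*)\,dt\ge V(\rho;1,t_1).\qquad\square$$

Part (d) concerns the dates with fewer observations than stocks. Taken alone, they guarantee no growth to leading order. Yet no strategy that stays in the bond during those dates is asymptotically minimax. A market in which early trading earns nothing is one in which later trading earns more than its worst case.

### 5.3. *Size of the Improvement*

Take $t_0=0$ and let $\rho\to0$. Then $V_F\sim\rho^4(t_1-1)^2/4$, and Theorem 3.4(d) gives

$$\frac V{V_F}\to\frac{2}{(t_1-1)^2}\Big(\int_0^1\frac{ds}{I_2(s,0)}\Big)^{-1}.$$

This ratio is about $1.10$ for $t_1=2$. It tends to $4/3$ as $t_1\downarrow1$, because $I_2(s,0)$ lies between $(t_1-s)^3/(3t_1)$ and $(t_1-s)^3/(3s)$.

These figures describe the least favourable markets. If instead each stock adds equally to the squared Sharpe ratio, then $h(s)=\rho^2s$ and

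$$\gamma(t;h)-\gamma_F(t)=\frac{\rho^4\min(t^2,1/t)}{6(1+t\rho^2)}.$$

For $t_0=0$, $t_1=2$ and $\rho\to0$, the limiting log-return of the nested strategy is then about $1.68$ times that of the best fractional strategy.

## 6. Conclusion

For large i.i.d. Gaussian markets with unknown mean and covariance, a fixed Sharpe ratio and a horizon proportional to the number of stocks, we have determined the best guaranteed expected log-return to leading order. No learning algorithm based on the sampled returns can exceed it, and the nested Kelly strategy attains it. When $t_1>1$, fractional Kelly strategies fall short by order $d$, and adding mean-zero exploration to them does not close the gap.

Our error bounds vanish slowly, so we claim no improvement for a small number of stocks. Sharper finite-sample bounds, non-Gaussian returns and portfolio constraints remain to be studied.

## Appendix A: Proofs of Results

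### A.1. *Preliminaries and Proof of Lemma 3.1*

Write $\Sigma=GG^\top$ with $G$ lower triangular, and replace $R_n$ by $G^{-1}R_n$ and $w$ by $G^\top w$. This preserves $g$, $\rho_k$ and $\hat\rho_k$, and maps $\hat w_k$ to its counterpart for the new data. In computations with these quantities we may therefore assume $\Sigma=I$.

We use the following fact (Muirhead 1982, Theorem 3.2.10). Let $A$ be Wishart $W_l(\nu,I)$ with $\nu\ge l$, partitioned so that $A_{11}$ has order $k$. Then:

- $A_{22\cdot1}=A_{22}-A_{21}A_{11}^{-1}A_{12}$ is $W_{l-k}(\nu-k,I)$ and is independent of $(A_{11},A_{12})$;
- given $A_{11}$, the columns of $A_{11}^{-1}A_{12}$ are independent $\mathcal N(0,A_{11}^{-1})$.

In particular, $1/(e^\top A^{-1}e)\sim\chi^2_{\nu-l+1}$ for every unit vector $e$, and $\mathbb EA^{-1}=I/(\nu-l-1)$ if $\nu>l+1$.

Let $1\le k<n$. The matrix $A_k=n\hat\Sigma_k$ is $W_k(n-1,I)$ and is independent of $\hat\mu_k$. Also, $n|\hat\mu_k|^2$ has the noncentral law $\chi^2_k(n\rho_k^2)$. Rotate so that $\hat\mu_k$ points along the last axis, and let $A_\perp$ be the leading block of order $k-1$ of the rotated matrix. The fact above gives

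$$A_k^{-1}\hat\mu_k=\frac{|\hat\mu_k|}{U}\begin{pmatrix}z\\1\end{pmatrix},\qquad J_k:=\frac n{1+\hat\rho_k^2}=\frac{nU}{U+n|\hat\mu_k|^2}.\tag{A1}$$

Here $\hat\mu_k$, $U\sim\chi^2_{n-k}$ and the pair $(A_\perp,z)$ are independent. The vector $z\in\mathbb R^{k-1}$ is spherically symmetric. Its squared length has the law of $U'/U''$ for independent $U'\sim\chi^2_{k-1}$ and $U''\sim\chi^2_{n-k+1}$.

Since $\hat w_k=(n-k-2)A_k^{-1}\hat\mu_k$, the first identity in (3) follows from the formula for $\mathbb EA_k^{-1}$. By (A1),

$$\mathbb E|\hat w_k|^2=\frac{(n-k-2)^2(\rho_k^2+k/n)}{(n-k-2)(n-k-4)}\Big(1+\frac{k-1}{n-k-1}\Big),$$

which is the second identity for $k=l$.

For $k<l$, partition $A_l$ with $A_{11}=A_k$ and put $E=A_k^{-1}A_{12}$. The first $k$ rows of $A_l^{-1}$ are

$$\big(A_k^{-1}+EA_{22\cdot1}^{-1}E^\top,\ -EA_{22\cdot1}^{-1}\big).$$

Their mean given $A_k$ is $\big(\frac{n-k-2}{n-l-2}A_k^{-1},\,0\big)$. So, given $A_k$ and the sample mean, the first $k$ coordinates of $\hat w_l$ have mean $\hat w_k$. This proves Lemma 3.1. □

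We record two more consequences of (A1). First, chi-square moments give

$$\mathbb E|\hat w_k|^4\le C\Big(\frac{n\rho_k^2+k}{n-k}\Big)^2\qquad\text{if }n-k\ge16.\tag{A2}$$

Second,

$$\mathbb EJ_k\le\Big(1+\frac2n\Big)\frac{n-k}{1+\rho_k^2}.\tag{A3}$$

To prove (A3), represent $n|\hat\mu_k|^2$ as $\chi^2_{k+2N}$, where $N$ is Poisson with mean $n\rho_k^2/2$. Then $\mathbb EJ_k=n(n-k)y$ with $y=\mathbb E(n+2N)^{-1}$, and

$$1=\mathbb E\frac{n+2N}{n+2N}=ny+n\rho_k^2\,\mathbb E\frac1{n+2+2N}\ge\frac n{n+2}\,ny\,(1+\rho_k^2).$$

### A.2. *Two Lemmas*

Fix a profile $h$, blocks (7) and a date $n$. Put $H_j=h(k_j/d)$ and $v_j=H_j-H_{j-1}$. If $k_{j-1}<n$, define

$$\bar J_j=\frac{n-k_{j-1}}{1+H_{j-1}},\qquad \phi_j=\frac{\bar J_jv_j}{m_j+\bar J_jv_j},\qquad c_j=\frac{(n-k_j)_+}{n}\,\phi_j.$$

Otherwise set $c_j=0$. Let $\Gamma_n=\frac12\sum_jc_jv_j$.

For $k_j<n$, put $Q_j=q_{n/d}(k_j/d)$. From $1+Q_j=n(1+H_j)/(n-k_j)$ we obtain

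$$c_j=\frac{v_j}{Q_j-Q_{j-1}}.\tag{A4}$$

LEMMA A.1 *We have $\Gamma_n\le\gamma(n/d;h)$. If $h$ is linear on each block, then also $\gamma(n/d;h)\le\Gamma_n+\rho^2m/n$.*

*Proof.* Let $t=n/d$. On a block with $k_j<n$, the Cauchy–Schwarz inequality and (A4) give $\int h'^2/q_t'\ge c_jv_j$. This proves the first claim.

If $h$ is linear on a block with $k_{j-1}<n$, then $1+h+(t-s)h'$ is constant there. The last factor in (4) is therefore at most its value $\phi_j$ at the left endpoint. The middle factor is at most $(n-k_j)_+/n+2m/n$. Summing over blocks proves the second claim. □

The next lemma is a van Trees inequality (Gill and Levit 1995) on the sphere.

LEMMA A.2 *Let $a$ be uniform on the sphere $|a|^2=v$ in $\mathbb R^l$, $l\ge2$. Let $y=a+J^{-1/2}\zeta$, where $J>0$ and $\zeta$ is an independent standard normal vector. Then $\bar a=\mathbb E[a\mid y]$ satisfies*

$$\mathbb E|\bar a|^2\le\frac{Jv^2}{l-1+Jv}.$$

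*Proof.* Assume $v>0$, and let $P_a$ be the projection onto $a^\perp$. For fixed $y$, the tangent field $a\mapsto P_a\bar a$ has divergence $-(l-1)a^\top\bar a/v$. The tangential gradient of the log-likelihood is $\sqrt J\,P_a\zeta$.

Put $\alpha=\mathbb E|\bar a|^2=\mathbb E[a^\top\bar a]$. Integration by parts on the sphere gives

$$(l-1)\alpha/v=\sqrt J\;\mathbb E\big[(P_a\bar a)^\top P_a\zeta\big].$$

Now $\mathbb E|P_a\zeta|^2=l-1$, and $\mathbb E|P_a\bar a|^2=\alpha-\mathbb E(a^\top\bar a)^2/v\le\alpha-\alpha^2/v$. By the Cauchy–Schwarz inequality, $(l-1)\alpha^2/v^2\le J\alpha(1-\alpha/v)$, which rearranges to the claim. □

### A.3. *Proof of Theorem 3.2*

**Step 1: the prior.** Let $R^{(j)}$ be the returns of block $j$ and $R^{(<j)}$ those of the earlier blocks. Define the market recursively by

$$R^{(j)}=a_j+B_jR^{(<j)}+\epsilon^{(j)},$$

with independent noises $\epsilon^{(j)}\sim\mathcal N(0,I_{m_j})$. Under $\pi$, the vector $a_j$ is uniform on the sphere $|a_j|^2=v_j$, and $B_j$ has independent $\mathcal N(0,\kappa_j)$ entries. All these parameters are independent. The variances $\kappa_2,\dots,\kappa_K$ are chosen in Step 4. Every such market has $\rho_{k_j}^2=\sum_{i\le j}|a_i|^2=H_j$.

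**Step 2: the best response.** Fix $n$, and let a bar over a parameter denote its posterior mean given $R_1,\dots,R_n$. The entries of $\mu$ and $\Sigma$ are polynomials in the parameters, hence integrable. Given the data and the seed, the posterior mean of $g(w_n)$ is

$$w_n^\top\bar\mu-\tfrac12w_n^\top\bar\Sigma w_n\le\tfrac12\bar\mu^\top\bar\Sigma^{-1}\bar\mu.$$

The likelihood factors over blocks. So the pairs $(a_j,B_j)$ are independent under the posterior, and the posterior of $(a_j,B_j)$ involves only the first $k_j$ stocks.

Let $\mu_-$ and $\Sigma_-$ be the mean and covariance of the first $k_{j-1}$ stocks. By this independence, the posterior means of the mean and covariance of the first $k_j$ stocks are

$$\begin{pmatrix}\bar\mu_-\\ \bar a_j+\bar B_j\bar\mu_-\end{pmatrix},\qquad\begin{pmatrix}\bar\Sigma_-&\bar\Sigma_-\bar B_j^\top\\ \bar B_j\bar\Sigma_-&\bar B_j\bar\Sigma_-\bar B_j^\top+D_j\end{pmatrix},$$

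where

$$D_j=I+\mathbb E\big[(B_j-\bar B_j)\bar\Sigma_-(B_j-\bar B_j)^\top\mid\text{data}\big]$$

and $D_1=I$. Block inversion and induction on $j$ give $\bar\mu^\top\bar\Sigma^{-1}\bar\mu=\sum_j\bar a_j^\top D_j^{-1}\bar a_j$. Therefore

$$\int\mathbb E[g(w_n)]\,d\pi\le\frac12\sum_jT_j,\qquad T_j=\mathbb E\big[\bar a_j^\top D_j^{-1}\bar a_j\big].\tag{A5}$$

In $T_j$, and in the rest of this proof, expectations include the prior.

**Step 3: one block.** Put $k=k_{j-1}$, and let $Z$ be the $n\times k$ data matrix of the earlier stocks. Define

$$M=(Z^\top Z+\kappa_j^{-1}I)^{-1},\qquad \tilde J=\mathbf 1^\top(I+\kappa_jZZ^\top)^{-1}\mathbf 1,\qquad \psi(J)=\frac{Jv_j^2}{m_j-1+Jv_j}.$$

Given $a_j$ and the data, the rows of $B_j$ are independent Gaussian vectors with covariance $M$. By the law of total variance,

$$D_j\succeq\big(1+\operatorname{tr}(\bar\Sigma_-M)\big)I.$$

Now condition on $Z$ and $a_j$, and integrate out $B_j$. The return series of the stocks in block $j$ are then independent, and the $i$th has law $\mathcal N(a_{j,i}\mathbf 1,\,I+\kappa_jZZ^\top)$. Given $Z$, a sufficient statistic for $a_j$ thus has law $\mathcal N(a_j,I/\tilde J)$. Since $a_j$ is independent of $Z$, Lemma A.2 gives $\mathbb E[|\bar a_j|^2\mid Z]\le\psi(\tilde J)$.

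Finally, $\bar\Sigma_-=\mathbb E[\Sigma_-\mid Z]$. Jensen's inequality, applied conditionally on $Z$, yields

$$T_j\le\mathbb E\Big[\frac{\psi(\tilde J)}{1+\operatorname{tr}(\Sigma_-M)}\Big].\tag{A6}$$

For $j=1$, this reads $T_1\le\psi(n)$.

**Step 4: choice of the variances.** The law of $(Z,\Sigma_-)$ involves only $\kappa_2,\dots,\kappa_{j-1}$. Hold these fixed and let $\kappa_j\to\infty$. Then $\tilde J$ tends to the squared distance from $\mathbf 1$ to the column space of $Z$. The integrand in (A6) is bounded by $v_j$, so we may pass to the limit. If $k\ge n$, the distance is zero almost surely, and the limit is zero.

Suppose $1\le k<n$. Then $Z^\top Z=A_k+n\hat\mu_k\hat\mu_k^\top$, so $\tilde J\to J_k$ and $M\to(Z^\top Z)^{-1}$. The limiting integrand is unchanged by the transformation of Appendix A.1. We may therefore evaluate it with $\Sigma_-=I$ and $\rho_k^2=H_{j-1}$.

In the rotated coordinates, $A_\perp$ is also a principal block of $Z^\top Z$. Hence

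$$\operatorname{tr}(Z^\top Z)^{-1}\ge\operatorname{tr}A_\perp^{-1}=\sum_{i=1}^{k-1}U_i^{-1},\qquad\text{with each }U_i\sim\chi^2_{n-k+1}.$$

The function $(u_i)\mapsto(1+\sum_iu_i^{-1})^{-1}$ is concave, because the harmonic mean is concave. Therefore

$$\mathbb E\big(1+\operatorname{tr}A_\perp^{-1}\big)^{-1}\le\frac{n-k+1}{n}.$$

The matrix $A_\perp$ is independent of $J_k$, and $\psi$ is increasing and concave. By (A3), the limit of the right side of (A6) is at most

$$\frac{n-k+1}{n}\,\psi\Big(\Big(1+\frac2n\Big)\bar J_j\Big)\le\Big(1+\frac2n\Big)\frac{m_j}{m_j-1}\cdot\frac{n-k+1}{n}\,\phi_jv_j\le c_jv_j+Cv_j\Big(\frac1m+\frac mn\Big).$$

The last step uses $n-k+1\le(n-k_j)_++3m$. The same chain bounds $T_1$.

Choose $\kappa_2,\dots,\kappa_K$ in turn so that the right side of (A6) is within $\rho^2/(Km)$ of its limit for all $n\le\bar n$. Later choices do not affect earlier terms. The theorem now follows from (A5) and Lemma A.1. □

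### A.4. *Proof of Proposition 3.3*

We use the following bound (Davidson and Szarek 2001, Theorem II.13). For an $l\times l'$ standard Gaussian matrix, the largest singular value exceeds $\sqrt l+\sqrt{l'}+x$ with probability at most $e^{-x^2/2}$. The smallest falls below $|\sqrt l-\sqrt{l'}|-x$ with at most the same probability.

Fix a small $\delta>0$ and a profile with $\int_{t_0}^{t_1}\gamma\,dt\le V+\delta$. Use the prior of Appendix A.3 with $K=\lceil\delta^{-2}\rceil$ and $\kappa_j=\lambda_j/d$, where the $\lambda_j$ will not depend on $d$.

Set aside the dates with $n\le\delta d$ and those within $\delta d/K$ of some $k_j$. There are at most $3\delta d+K$ of them, and each contributes at most $\rho^2/2$. At the other dates, $m/n\le\delta$.

Outside an event of probability $Ke^{-d/2}$, we have $\|B_j\|\le3\sqrt{\lambda_j}$ for all $j$. The covariance of the first $k_j$ stocks then has its eigenvalues in $[1/\Lambda_j,\Lambda_j]$, where $\Lambda_j$ depends only on $\lambda_2,\dots,\lambda_j$.

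The matrix $Z\Sigma_-^{-1/2}$ can be made standard Gaussian apart from one row by rotating its rows, or apart from one column by rotating its columns. Use the first form if $n>k$ and the second if $n<k$. It follows that the smallest nonzero singular value $\varsigma$ of $Z$ satisfies $\varsigma^2\ge c\,d/\Lambda_{j-1}$ with probability $1-o(1)$, uniformly over the retained dates. Here $c>0$ depends only on $\delta$ and $t_1$.

The quantity $\tilde J$ exceeds its limit by at most $n/(\kappa_j\varsigma^2)$. If $k<n$, then also

$$M\succeq\big(1+1/(\kappa_j\varsigma^2)\big)^{-1}(Z^\top Z)^{-1}.$$

The function $\psi$ is bounded by $\rho^2$ and has Lipschitz constant at most $\rho^4/(m_j-1)$. So, with probability $1-o(1)$, the integrand in (A6) exceeds its limit by at most $C'\Lambda_{j-1}/\lambda_j$, where $C'$ depends only on $\rho$, $t_1$ and $\delta$. Choose the $\lambda_j$ in turn to make this at most $\delta/K$. Then, uniformly over strategies,

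$$\int L_d\,d\pi\le\big(V+O(\delta)+o(1)\big)d.$$

It remains to discard the markets whose eigenvalues are not all in $[1/\Lambda,\Lambda]$, where $\Lambda=\Lambda_K$. Given a strategy, replace $w_n$ by zero whenever $|w_n|>2\rho\sqrt\Lambda$. In the markets that we keep, such portfolios have $g<0$, so this can only help. For the modified strategy, $|g(w_n)|$ is bounded by a constant times $1+\|\Sigma\|$. The second moment of $\|\Sigma\|$ under $\pi$ is bounded uniformly in $d$. The discarded markets therefore contribute $o(d)$ to $\int L_d\,d\pi$. Taking $\delta$ small completes the proof. □

### A.5. *Proof of Theorem 3.4*

Since $u/t\le1$ and $t_1>1$, the functions $I_1$ and $I_2$ are positive and continuous, with continuous derivatives in $p$. The right side of (8) vanishes at $p=0$ and is positive for $p>0$. So, for each $P>0$, the solution with $p(1)=P$ exists on $[0,1]$, is positive and increasing, and depends continuously on $P$. Clearly $\int_0^1p\to0$ as $P\to0$.

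We next show that $\int_0^1p\to\infty$ as $P\to\infty$. Let $s\in[1/2,1]$. The positive values of $u$ form an interval $(u_0,u_1)$ of length at least $\ell=t_1-\max(t_0,1)$. Put $\delta=\min(\ell/2,1/p)$ and $f(u)=u(1+pu)^{-3}$. Since $f(u)\le8f(u+\delta)$,

$$\int_{u_0}^{u_1}f(u)\,du\le9\int_{u_0+\delta}^{u_1}f(u)\,du\le\frac9\delta\int_{u_0}^{u_1}uf(u)\,du.$$

On this range $1/t$ lies in $[1/t_1,2]$, so $I_1/I_2\le18t_1/\delta$. Thus $p'\le C'p(1+p)$ on $[1/2,1]$, with $C'$ depending only on $t_0$ and $t_1$. Integrating, and using $p(1/2)\le2\int_{1/2}^1p$, we obtain

$$\log(1+P)\le(C'+2)\int_0^1p(s)\,ds.\tag{A7}$$

The intermediate value theorem now gives (a).

For (b) and (c), note that $b(s)=\int_{t_0}^{t_1}u\,[1-(1+pu)^{-2}]\,dt/t$. Differentiating and using (8),

$$b'=-\int_{t_0}^{t_1}\frac{2pu+p^2u^2}{(1+pu)^2}\frac{dt}t+2p'I_2-2pI_1=-\int_{t_0}^{t_1}\frac{p^2u^2}{(1+pu)^2}\frac{dt}t=\Phi(s,p)-pb.$$

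Let $h\in\mathcal H(\rho)$ and $\tilde p=h'/(1+h)$. Because $\Phi_{pp}=2I_2>0$,

$$\Phi(s,\tilde p)\ge\Phi(s,p)+b(\tilde p-p)=b'+b\tilde p,$$

with equality only if $\tilde p=p$. By Fubini's theorem,

$$2\int_{t_0}^{t_1}\gamma(t;h)\,dt=\int_0^1(1+h)\Phi(s,\tilde p)\,ds\ge\int_0^1\big(b(1+h)\big)'ds=(1+\rho^2)b(1)-b(0).$$

Equality holds exactly for $h=h^*$, which proves (b) and (c).

For (d), every profile satisfies $(1+h)\Phi(s,\tilde p)\le I_2(s,0)h'^2$. By (A7), $\sup p\to0$ as $\rho\to0$, so for $h=h^*$ the ratio of the two sides tends to one uniformly in $s$. Finally, by the Cauchy–Schwarz inequality, the minimum of $\int_0^1I_2(s,0)h'^2ds$ over $\mathcal H(\rho)$ is $\rho^4\big/\int_0^1ds/I_2(s,0)$. □

### A.6. *Proof of Theorem 4.1*

Assume $\Sigma=I$ and use the notation of Appendix A.2. Write $\Delta_j=\hat w_{k_j}-\hat w_{k_{j-1}}$, and let $\|\cdot\|_2$ and $\|\cdot\|_4$ be the $L^2$ and $L^4$ norms of random vectors. Sums run over the active blocks, of which there are at most $\min(K,2n/m)$. For these blocks,

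$$c_j\le\frac{n-k_j}n,\qquad Q_{j-1}\le Q_j\le(1+\rho^2)\frac n{n-k_j}.\tag{A8}$$

**Step 1: known weights.** Let $w^\circ=\sum_jc_j\Delta_j$ and $\tilde Q_j=\mathbb E|\hat w_{k_j}|^2$. By Lemma 3.1,

$$\mathbb E[g(w^\circ)]=\sum_j\Big[c_jv_j-\tfrac12c_j^2(\tilde Q_j-\tilde Q_{j-1})\Big],\qquad|\tilde Q_j-Q_j|\le\frac{CQ_j}{n-k_j}.$$

By (A8), replacing $\tilde Q$ with $Q$ changes each term by at most $C(1+\rho^2)/n$. Using (A4),

$$\Big|\mathbb E[g(w^\circ)]-\tfrac12\sum_jc_jv_j\Big|\le\frac{C(1+\rho^2)}m.\tag{A9}$$

Inactive blocks have $c_j\le m/n$. Together with Lemma A.1, this gives

$$\big|\mathbb E[g(w^\circ)]-\gamma(n/d;h)\big|\le C(1+\rho^2)\Big(\frac1m+\frac mn\Big).\tag{A10}$$

**Step 2: estimated weights.** Fix an active block and put $k=k_{j-1}$ and $J=J_k$, with $J_0=n$. Given the returns of the first $k$ stocks, $F_j$ has the law of

$$\frac{Y/m_j}{Y'/(n-k_j)},$$

where $Y\sim\chi^2_{m_j}(Jv_j)$ and $Y'\sim\chi^2_{n-k_j}$ are independent (Gibbons *et al.* 1989).

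Put $\bar F_j=1+\bar J_jv_j/m_j$, so that $\phi_j=1-1/\bar F_j$. Then

$$\frac{F_j}{\bar F_j}=\frac Y{m_j+Jv_j}\cdot\frac{n-k_j}{Y'}\cdot\frac{m_j+Jv_j}{m_j+\bar J_jv_j}.$$

The last factor lies between $1$ and $J/\bar J_j$. For $j=1$ this ratio is one. Otherwise, by (A1),

$$\frac J{\bar J_j}=\frac U{n-k}\cdot\frac{n(1+H_{j-1})}{U+n|\hat\mu_k|^2},\qquad U+n|\hat\mu_k|^2\sim\chi^2_n(nH_{j-1}).$$

Hence $|\log(F_j/\bar F_j)|$ is at most a sum of four terms $|\log X|$. Each $X$ is a (conditionally) central or noncentral chi-square variable with at least $m/2$ degrees of freedom, divided by its mean.

The second and fourth cumulants of a chi-square variable are at most $4$ and $192$ times its mean, so $\|X-1\|_4\le Cm^{-1/2}$. Moreover, $1\wedge|\log x|\le2|x-1|$, and the function $x\mapsto(1-e^{-x})_+$ is 1-Lipschitz with values in $[0,1]$. Therefore

$$\big\|(1-1/F_j)_+-\phi_j\big\|_4\le Cm^{-1/2}.$$

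**Step 3: conclusion.** By (A2), $\|\Delta_j\|_4\le C\sqrt{Q_j}$. Hölder's inequality and (A8) give

$$\|w_n^{NK}-w^\circ\|_2\le Cm^{-1/2}\sum_j\frac{n-k_j}n\sqrt{Q_j}\le CKm^{-1/2}\sqrt{1+\rho^2}\le Cd^{-1/5}\sqrt{1+\rho^2}.$$

By (1) and (A9), $\|w^\circ-\mu\|_2^2\le C(1+\rho^2)$. Applying (1) once more,

$$\big|\mathbb E[g(w_n^{NK})]-\mathbb E[g(w^\circ)]\big|\le C(1+\rho^2)d^{-1/5}.$$

Combining this with (A10) and $d^{4/5}\le m\le2d^{4/5}$ proves the theorem. □

### A.7. *Proof of Proposition 5.1*

**Fractional strategies.** Since $g$ is concave, removing $e_n$ does not reduce $\mathbb E[g(w_n)]$. This settles the case $n<d$.

For $n>d$, assume $\Sigma=I$, and let $e$ be the unit vector along $\hat\Sigma_d^{-1}\hat\mu_d$. Every multiple of $e$ has $g\le\frac12(\mu^\top e)^2$. In (A1) with $k=d$, the vector $z$ is spherically symmetric and $\mathbb E(1+|z|^2)^{-1}=(n-d+1)/n$. Hence

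$$\mathbb E[ee^\top\mid\hat\mu_d]=\frac{n-d}n\cdot\frac{\hat\mu_d\hat\mu_d^\top}{|\hat\mu_d|^2}+\frac1nI.$$

Let $N$ be Poisson with mean $n\rho^2/2$. The Poisson representation of the noncentral chi-square law and Jensen's inequality give

$$\mathbb E\frac{(\mu^\top\hat\mu_d)^2}{|\hat\mu_d|^2}=\rho^2\,\mathbb E\frac{1+2N}{d+2N}\le\rho^2\,\frac{1+n\rho^2}{d+n\rho^2}.$$

It follows that

$$\mathbb E(\mu^\top e)^2\le\frac{(n-d)\rho^4}{d+n\rho^2}+\frac{(n-d)\rho^2}{nd}+\frac{\rho^2}n=2\gamma_F(n/d)+\frac{\rho^2}d.$$

**Equivariant strategies.** We may assume $\mathbb E|w_n|^2<\infty$, since otherwise $\mathbb E[g(w_n)]=-\infty$. Let $X$ be the $n\times d$ data matrix. Let $\bar w(X)$ be the average of $w_n(OX,\xi)$ over $\xi$ and over a uniformly distributed orthogonal matrix $O$ with $O\mathbf 1=\mathbf 1$.

Since $OX$ has the law of $X$, Jensen's inequality gives $\mathbb E[g(w_n)]\le\mathbb E[g(\bar w)]$. The average exists on an invariant set of full measure, and there

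$$\bar w(OXG^\top)=G^{-\top}\bar w(X).$$

If $n<d$, choose $x\ne0$ with $Xx=0$, and take $G=I+yx^\top$ for any small $y$. Then $XG^\top=X$, so $G^\top\bar w=\bar w$ and $y^\top\bar w=0$. Thus $\bar w=0$.

If $n>d$, put $x=\hat\Sigma_d^{-1}\hat\mu_d$ and $G=2\hat\mu_dx^\top/(x^\top\hat\mu_d)-I$. This $G$ preserves $\hat\mu_d$ and $\hat\Sigma_d$. The matrices $(\mathbf 1,X)$ and $(\mathbf 1,XG^\top)$ then have the same Gram matrix, so $XG^\top=OX$ for some $O$ as above. Hence $G^\top\bar w=\bar w$, which forces $\bar w$ to be a multiple of $x$. The bound for fractional strategies now applies. □
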